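# On the Memory of Nonlinear Recurrent Neural Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network compresses an input sequence into a state of $n$ numbers. We study when random weights make this compression lossless in a nonlinear network. We show that almost every echo state network, LSTM and GRU with $2m+1$ neurons is injective on any prescribed $m$-dimensional family of finite input sequences. The sequences may be arbitrarily long, the weights may be arbitrarily large, and the width is optimal. We also show that, with probability $1-e^{-\Omega(n)}$, a contracting Gaussian echo state network stably stores its last $\Omega(\sqrt n)$ inputs, simultaneously for all bounded input histories. Both results give embedding theorems for every observable dynamical system, with no genericity assumption on the observation. In particular, for wide Gaussian networks, the positive embedding probability proved by Hart, Hook and Dawes becomes exponentially close to one.

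## 1 Introduction

Recurrent networks with random, untrained weights can forecast chaotic time series when only a readout layer is fitted. The usual explanation is that the state retains the relevant history of the input. This raises a basic question. Given a family of input sequences with $m$ degrees of freedom, does a random network keep its members apart, and how many neurons does it need?

For linear networks the question is well understood. Jaeger (2002) bounded their memory capacity. Ganguli & Sompolinsky (2010) and Charles et al. (2014) showed that they can store sparse sequences much longer than their width. For nonlinear networks, Hart et al. (2020) conjectured an analogue of the theorem of Takens (1981): a random echo state network with more than $2m$ neurons, driven by observations of an $m$-dimensional system, almost surely embeds that system. They proved that this happens with some positive probability for a generic observation. Grigoryeva et al. (2023) obtained probability one for linear networks, generic observations and systems with finitely many periodic orbits. Hart (2025) treated a generic state map together with a generic observation. In all of these embedding theorems the data must be generic.

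For fixed data, Sontag (2002) and Amir et al. (2023) showed that $2m+1$ analytic measurements with independent parameters suffice for injectivity. This does not cover a recurrent layer, where every neuron depends on the weights of all the others. Nikolaou et al. (2025) proved almost sure injectivity of transformers on discrete inputs, where each pair of inputs can be treated separately. For wide random ReLU recurrent networks, Allen-Zhu et al. (2019) showed that finitely many separated inputs stay separated, and Panigrahi & Goyal (2021) showed that a given input can be approximately recovered from the state. We prove exact injectivity on continuous families at the optimal width, using only the randomness of the weights. To our knowledge, no such result was known for fully connected nonlinear recurrent networks.

Sec 2 gives the notation and our contributions. Sec 3 treats exact memory and Sec 4 stable memory. Sec 5 applies both to dynamical systems, Sec 6 gives two extensions, and Sec 7 concludes. The proofs are in Appendix A.

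## 2 Preliminaries and Contributions

**Preliminaries:** An input is a finite sequence $w$ of vectors in $\mathbb R^d$. Its length is $|w|$, its last entry is $u_w$, and deleting that entry gives $w^-$. The network assigns to $w$ a state $h_w\in\mathbb R^n$. Put $\xi_w=(h_{w^-},u_w,1)$ and $\operatorname{sgm}(z)=1/(1+e^{-z})$. An *echo state network* (ESN) with leak $\alpha\in(0,1]$ and activation $\sigma\in\{\tanh,\operatorname{sgm}\}$ computes

$$h_w=(1-\alpha)h_{w^-}+\alpha\,\sigma(W\xi_w),\qquad W=[A\ \ B\ \ b]\in\mathbb R^{n\times(n+d+1)}.\tag{1}$$

The case $\alpha=1$ is the ordinary recurrent network. An *LSTM* computes

$$c_w=\operatorname{sgm}(W^{f}\xi_w)\odot c_{w^-}+\operatorname{sgm}(W^{in}\xi_w)\odot\tanh(W\xi_w),\qquad h_w=\operatorname{sgm}(W^{o}\xi_w)\odot\tanh(c_w).\tag{2}$$

The initial values $h_\emptyset$ and $c_\emptyset$ are arbitrary and fixed. Row $i$ of each weight matrix *belongs to neuron $i$*. We collect all weights in $\theta\in\mathbb R^N$ and also write $h_\theta(w)$ for $h_w$.

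"Almost every $\theta$" refers to Lebesgue measure. It therefore covers every weight distribution with a density, including fixed weights plus arbitrarily small Gaussian noise. We write $\mathcal H^n$ for $n$-dimensional Hausdorff measure. Analytic means real analytic. An analytic subset of $\mathbb R^N$ has *codimension at least $n$* if it contains no analytic submanifold of dimension greater than $N-n$.

**Our Key Contributions:** We show that (i) almost every network with $n\ge 2m+1$ neurons is injective on any given $m$-dimensional family of finite sequences, and no smaller width suffices; (ii) a single Gaussian ESN stores the last $\Omega(\sqrt n)$ entries of every bounded history, with constants independent of $n$; (iii) an observable dynamical system is embedded almost surely after every sufficiently long finite run when $n\ge2m+1$, and with probability $1-e^{-\Omega(n)}$ after an infinite run of a wide, sufficiently contracting Gaussian ESN. The conjecture of Hart et al. in its literal form combines the infinite run with the minimal width. We make no claim about that combination.

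## 3 Exact Memory in Narrow Networks

In this section we show that random weights lose no information about a family of inputs whose dimension is less than half the width.

**Theorem 1.** *Consider the network (1) or (2). Let $X$ be any set of finite sequences, and let $X_T\subset\mathbb R^{dT}$ consist of those of length $T$.*

*(a) If $\mathcal H^n(X_T\times X_{T'})=0$ for all $T,T'$, then $h_\theta$ is injective on $X$ for almost every $\theta$.*

*(b) If $\mathcal H^n(X_T)=0$ for all $T$ and $u\in X$ is fixed, then for almost every $\theta$ no other member of $X$ has the state $h_\theta(u)$.*

*(c) If $\Phi:M\to\mathbb R^{dT}$ is a $C^2$ immersion of an $m$-manifold and $n\ge2m$, then $h_\theta\circ\Phi$ is an immersion for almost every $\theta$.*

For a countable union of $m$-dimensional manifolds, (a) needs $n\ge2m+1$ and (b) needs $n\ge m+1$. For example, $2m+1$ neurons distinguish all scalar sequences, of all lengths, that have at most $m$ nonzero entries.

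**Proof Sketch:** We show that the weights for which two given sequences collide form a set of codimension at least $n$. For $\alpha=1$, a collision reads $W(\xi_w-\xi_{w'})=0$. These would be $n$ independent linear equations if the features $\xi$ did not depend on $W$. Lemma 1 shows that this dependence cannot increase the dimension. Lemmas 2–4 apply it to collisions and to tangent vectors, and Lemma 5 passes from one pair of inputs to a whole family.

Our tool is the following special case of Ax's theorem. Its use for bounding the dimension of intersections is familiar in model theory (Zilber, 2002). We write $\operatorname{td}$ for transcendence degree, over $\mathbb R$ unless another field is indicated.

**Theorem 2** (Ax, 1971, Thm 3). *Let $z_1,\dots,z_r$ be analytic functions on a connected open subset of $\mathbb R^p$. Suppose that no nontrivial rational linear combination of them is constant. Then*

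$$\operatorname{td}\mathbb R(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})\ \ge\ r+\operatorname{rank}(\partial_jz_i),$$

*where the rank is taken over the field of quotients of analytic functions.*

Fix a finite set $\mathcal T$ of sequences that is closed under taking prefixes. Fix also a connected analytic submanifold $Z\subset\mathbb R^N$, shrunk to a single chart. We regard the weights, and everything the network computes on $\mathcal T$, as functions on $Z$.

Let $\mathcal E$ consist of all scalar preactivations and, for the LSTM, all cell values $c_{w,i}$. Put $\mathbb K=\mathbb R(e^z:z\in\mathcal E)$. All gate values, cell values, states and features lie in $\mathbb K$. Each preactivation is a row of weights times a vector over $\mathbb K$.

For a finite set $\mathcal F$ of analytic functions on $Z$, let $\operatorname{ld}\mathcal F$ be the dimension of its rational span modulo constants, and put

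$$\delta(\mathcal F)=\operatorname{ld}\mathcal F-\operatorname{td}\mathbb R(e^z:z\in\mathcal F).$$

**Lemma 1.** *The quantity $\delta(\mathcal F)$ is nonnegative and nondecreasing in $\mathcal F$, and*

$$\dim Z\le\operatorname{td}_{\mathbb K}\mathbb K(\theta)-\delta(\mathcal E).$$

Leaks and gates produce equations among the activations, and these are counted by $\delta$. Call neuron $i$ *constrained* on $Z$ if one of its rows $\rho$ satisfies an identity

$$\sum_{j=1}^p\gamma_j\,\sigma(\rho\cdot\xi_j)=\gamma_0\tag{3}$$

with $\sigma\in\{\tanh,\operatorname{sgm}\}$ and the following properties:

- Each $\rho\cdot\xi_j$ is in $\mathcal E$, and the $\xi_j$ are distinct vectors over $\mathbb K$ with last coordinate $1$.
- The coefficients $\gamma_0,\dots,\gamma_p$ lie in the field generated over $\mathbb R$ by the exponentials of cell values and of preactivations of the *other* rows of neuron $i$.
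- At least one of $\gamma_1,\dots,\gamma_p$ is nonzero.

**Lemma 2.** *If all $n$ neurons are constrained on $Z$, then $\dim Z\le N-n$.*

**Lemma 3.** *For distinct finite sequences $u,u'$, the set $\{\theta:h_\theta(u)=h_\theta(u')\}$ has codimension at least $n$.*

**Lemma 4.** *For $u,v\in\mathbb R^{dT}$ with $v\neq0$, the set $\{\theta:D h_\theta(u)\,v=0\}$ has codimension at least $n$. Here the derivative is taken in the input.*

Neither bound deteriorates with the length of the input. The last step is a dimension count of the kind used by Sauer et al. (1991), Barański et al. (2020) and Amir et al. (2023).

**Lemma 5.** *Let $F:\mathbb R^p\times\mathbb R^N\to\mathbb R^n$ be analytic, and let $Y\subset\mathbb R^p$ satisfy $\mathcal H^n(Y)=0$. Suppose that the zero set of $F(y,\cdot)$ has codimension at least $n$ for each $y\in Y$. Then for almost every $\theta$, the map $F(\cdot,\theta)$ has no zero in $Y$.*

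## 4 Stable Memory in Wide Networks

Theorem 1 concerns finite sequences and does not say how far apart their states are. In this section we give a quantitative bound for infinite histories.

We take $\alpha=1$ and allow any $C^2$ activation $\sigma:\mathbb R\to[-1,1]$ with $0<\sigma'\le1$ and bounded $\sigma''$. A *history* is a sequence $u=(u_0,u_1,\dots)$ in the unit ball of $\mathbb R^d$, where $u_k$ is the input received $k$ steps ago. When $\|A\|<1$, contraction gives a unique solution of

$$x_k=\sigma(z_k),\qquad z_k=Ax_{k+1}+Bu_k+b\qquad(k\ge0).$$

We write $H(u)=x_0$ for the present state, and $\|x\|_n=|x|/\sqrt n$.

**Theorem 3.** *Fix $\sigma$, $d$ and numbers $s,\beta>0$ and $0<2g<a<1$. Let $A$ and $B$ have independent entries with laws $\mathcal N(0,g^2/n)$ and $\mathcal N(0,s^2)$ respectively, and let $b$ be fixed with $\|b\|_n\le\beta$. There are constants $c_0,c_1,n_0>0$ and $\kappa\in(0,1)$, depending only on $\sigma,d,s,\beta,g,a$, such that the following holds for $n\ge n_0$ and $K=\lfloor c_0\sqrt n\rfloor$. With probability at least $1-e^{-c_0n}$, we have $\|A\|\le a$, and all pairs of histories satisfy*

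$$c_1\max_{k<K}\kappa^k|u_k-u'_k|-2s\sum_{k\ge K}a^k|u_k-u'_k|\ \le\ \|H(u)-H(u')\|_n\ \le\ 2s\sum_{k\ge0}a^k|u_k-u_k'|.$$

The upper bound shows that geometric weights on the left are unavoidable. The input scale $s$ is arbitrary, so the network need not be close to linear. The error term scales with $u-u'$, so the bound remains useful for arbitrarily close histories.

**Proof Sketch:** Let $D_k$ be the diagonal matrix with entries $\int_0^1\sigma'(tz_{k,i}+(1-t)z'_{k,i})\,dt$. Then

$$x_k-x_k'=D_k\big(A(x_{k+1}-x'_{k+1})+B(u_k-u'_k)\big),$$

and iterating gives

$$H(u)-H(u')=\sum_{k\ge0}R_k(u_k-u'_k),\qquad R_k=D_0AD_1\cdots AD_kB.\tag{4}$$

We show that $[R_0,\dots,R_{K-1}]$ has full column rank, with a quantitative bound. For one pair of histories, this matrix is determined to high accuracy by $O(K^2)$ matrix–vector products. Each product in a new direction reveals an independent Gaussian vector, so Lemma 6 applies. A net of size $e^{O(K^2)}$ then covers all pairs.

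**Lemma 6.** *Let $G\in\mathbb R^{n\times(n+d)}$ be standard Gaussian. Let $q_1,\dots,q_r$ be vectors, with $r\le n/100$, such that each $q_j$ is a measurable function of $Gq_1,\dots,Gq_{j-1}$. With probability at least $1-e^{-n/10}$,*

$$|(Gq)_S|\ge\tfrac14\sqrt n\,|q|$$

*for all $q\in\operatorname{span}(q_1,\dots,q_r)$ and all sets $S$ of at least $0.99n$ coordinates.*

This conditioning technique is standard. See Bolthausen (2014), and Allen-Zhu et al. (2019) for recurrent networks.

## 5 Memory of Dynamical Systems

Let $M$ be a compact connected Riemannian $m$-manifold, $\phi:M\to M$ a dynamical system, and $\omega:M\to\mathbb R^d$ an observation. The *delay map* is

$$\Phi_T=(\omega,\ \omega\circ\phi,\ \dots,\ \omega\circ\phi^{T-1}).$$

We call the system *observable* if some $\Phi_T$ is an embedding. By Takens' theorem, generic $C^2$ diffeomorphisms and observations are observable with $T=2m+1$.

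### 5.1 Finite Runs

**Corollary 1.** *Let $\phi$ and $\omega$ be $C^2$, and let $n\ge2m+1$. For almost every network (1) or (2) and every $T$, the state map $h_\theta\circ\Phi_T$ is an embedding if and only if $\Phi_T$ is.*

Thus the network embeds the system whenever its input does. No contraction, invertibility or further condition on periodic points is needed.

### 5.2 Infinite Runs

Now let $\phi$ be a $C^1$ diffeomorphism and put $L=\max(1,\|D\phi^{-1}\|_\infty)$. Let $\omega$ be $C^1$ and $\Lambda$-Lipschitz, with $|\omega|\le1$. The *echo state map* is

$$f(p)=H\big(\omega(p),\omega(\phi^{-1}p),\dots\big).$$

It is $C^1$ whenever $\|A\|L<1$ (Hart et al., 2020, Thm 2.2.2; Grigoryeva et al., 2021). This is also the norm condition in the conjecture of Hart et al. By compactness, $\Phi_T$ is an embedding exactly when, for some $\gamma>0$,

$$\max_{k<T}|\omega(\phi^{-k}p)-\omega(\phi^{-k}q)|\ge\gamma\operatorname{dist}(p,q)\qquad\text{for all }p,q\in M.\tag{5}$$

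**Corollary 2.** *On the event of Theorem 3, the following holds for all such systems simultaneously. Suppose that $aL<1$, that (5) holds with $T\le K$, and that*

$$(aL)^K\le\frac{c_1\kappa^T\gamma\,(1-aL)}{4s\Lambda}.$$

*Then $f$ is a $C^1$ embedding, and*

$$\tfrac12c_1\kappa^T\gamma\operatorname{dist}(p,q)\le\|f(p)-f(q)\|_n\le\frac{2s\Lambda}{1-aL}\operatorname{dist}(p,q).$$

*Conversely, if $f$ is an embedding for some weights with $\|A\|L<1$, then the system is observable.*

Hence every observable system with $2gL<1$ is embedded with probability $1-e^{-\Omega(n)}$. For fixed network constants and fixed $aL<1$, a width of order $(T+\log(2+\Lambda/\gamma))^2$ suffices. In comparison, Hart et al. (2020, Thm 2.3.7) obtain an unquantified positive probability, from weights near a shift register.

## 6 Extensions

**Optimality of the Width:** Neither threshold in Theorem 1(a,b) can be lowered.

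**Lemma 7.** *Consider the network (1) or (2). If $n\le2m$, there is a union $X$ of two $m$-dimensional discs and a nonempty open set of weights for which $h_\theta$ is not injective on $X$. If $n\le m$, one of the two colliding sequences can be taken independent of $\theta$.*

**Gated Recurrent Units:** The GRU of Cho et al. (2014) computes

$$\zeta_w=\big(\operatorname{sgm}(W^r\xi_w)\odot h_{w^-},\,u_w,\,1\big),\qquad g_w=\operatorname{sgm}(W^g\xi_w),$$

$$h_w=(1-g_w)\odot h_{w^-}+g_w\odot\tanh(W\zeta_w).$$

**Lemma 8.** *Lemma 3, and hence Theorem 1(a,b), also holds for the GRU.*

## 7 Conclusions

We showed that random weights alone make nonlinear recurrent networks injective on any $m$-dimensional family of finite sequences, at the optimal width $2m+1$. Wide Gaussian echo state networks also store their recent inputs stably, and they embed every observable system for which they contract fast enough. Two questions remain. The first is whether the length $\sqrt n$ in Theorem 3 can be raised to order $n$. The second is whether Theorem 1 extends to activations that are not built from the exponential.

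## A Appendix

In the proofs of Lemmas 1–4 and 8, equality means equality of functions on $Z$.

**Proof of Lemma 1:** Add one function $z$ to $\mathcal F$. If $\operatorname{ld}$ increases by one, the transcendence degree of the exponentials increases by at most one. Otherwise $z$ is a constant plus a rational combination of members of $\mathcal F$, so $e^z$ is algebraic over their exponentials. In both cases $\delta$ does not decrease. Also $\delta(\emptyset)=0$.

Now let $\mathcal F$ consist of $\mathcal E$ and the $N$ coordinates of $\theta$, and put $\mathbb K'=\mathbb R(e^z:z\in\mathcal F)\supset\mathbb K$. Choose from $\mathcal F$ a basis of its rational span modulo constants. The coordinates of $\theta$ are affine functions of this basis, so its Jacobian has rank $\dim Z$. Since $\mathcal F\subset\mathbb K(\theta)$, Theorem 2 gives

$$\operatorname{ld}\mathcal F+\dim Z\le\operatorname{td}\mathbb K'(\theta)\le\operatorname{td}\mathbb K'+\operatorname{td}_{\mathbb K}\mathbb K(\theta).$$

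Thus $\dim Z\le\operatorname{td}_{\mathbb K}\mathbb K(\theta)-\delta(\mathcal F)$, and $\delta(\mathcal F)\ge\delta(\mathcal E)$. ∎

**Proof of Lemma 2:** Let $\mathcal L=\{\lambda\in\mathbb K^N:\lambda\cdot\theta\in\mathbb K\}$ and $\ell=\dim_{\mathbb K}\mathcal L$. Then $\operatorname{td}_{\mathbb K}\mathbb K(\theta)\le N-\ell$. Choose $\ell$ coordinates onto which $\mathcal L$ projects injectively, and let $I$ be the set of neurons that own none of them. Then $|I|\ge n-\ell$, and

$$\text{no nonzero element of }\mathcal L\text{ is supported on the rows of neurons in }I.\tag{6}$$

By Lemma 1, it suffices to show that $\delta(\mathcal E)\ge|I|$.

For each $i\in I$, fix an identity (3) and call its row $\rho_i$. Start with the set $\mathcal F$ of all cell values and all preactivations of the remaining rows of neurons in $I$. Process the neurons $i\in I$ one at a time, adding to $\mathcal F$ the functions $\rho_i\cdot\xi_j$ that occur in (3). We claim that each step increases $\delta(\mathcal F)$ by at least one.

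The additive group generated by $\xi_1,\dots,\xi_p$ is finitely generated and torsion-free. Let $\eta_1,\dots,\eta_r$ be a $\mathbb Z$-basis of it, and let $\nu_j\in\mathbb Z^r$ be the coordinate vector of $\xi_j$. The $\xi_j$ are distinct and have last coordinate $1$. So the $\nu_j$ are nonzero, and no two of them agree up to sign.

*The linear dimension increases by $r$.* Suppose that a nontrivial rational combination of the functions $\rho_i\cdot\eta_l$ equals a constant plus a rational combination of the current members of $\mathcal F$. Cell values lie in $\mathbb K$. Every other current member is a $\mathbb K$-linear form in a row that differs from $\rho_i$ and belongs to a neuron in $I$. We obtain an element of $\mathcal L$ that is supported on neurons in $I$ and is nonzero on the row $\rho_i$. This contradicts (6).

*The transcendence degree increases by at most $r-1$.* The new exponentials generate the same field as the functions $y_l=e^{\rho_i\cdot\eta_l}$, $l=1,\dots,r$. Write $\sigma(z)=Q(e^z)$ with $Q$ rational. Then (3) says that

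$$P(Y)=\sum_j\gamma_j\,Q(Y^{\nu_j})-\gamma_0$$

vanishes at $Y=y$, where its denominators are positive. Its coefficients lie in the field generated by the current exponentials. It remains to show that $P\ne0$, since the $y_l$ are then algebraically dependent over that field.

Substitute $Y=e^{t\psi}$, with $\psi\in\mathbb R^r$ chosen so that the numbers $|\nu_j\cdot\psi|$ are distinct and positive. The derivatives of the functions $t\mapsto\sigma(t\,\nu_j\cdot\psi)$ decay at distinct exponential rates as $t\to\infty$. Hence $1,Q(Y^{\nu_1}),\dots,Q(Y^{\nu_p})$ are linearly independent over $\mathbb R$, as in Sussmann (1992). Clearing denominators and comparing coefficients shows that they remain independent over every extension of the coefficient field. So $P\neq0$, which proves the claim.

The final set $\mathcal F$ is contained in $\mathcal E$, so $\delta(\mathcal E)\ge|I|$. ∎

**Proof of Lemma 3:** Let $Z$ lie in the collision set, and let $\mathcal T$ consist of the prefixes of $u$ and $u'$. Among distinct $w,w'\in\mathcal T$ with $h_w=h_{w'}$ and $|w|\ge|w'|$, choose a pair with $|w|$ smallest. Then $w$ is nonempty and is not a prefix of $w'$.

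The features $\xi_v$ with $v\in\mathcal T$ and $1\le|v|\le|w|$ are pairwise distinct. Indeed, suppose that $\xi_v=\xi_{v'}$ with $v\ne v'$. The last entries of $v$ and $v'$ agree, so $v^-\ne v'^-$. But $h_{v^-}=h_{v'^-}$, contrary to minimality.

For the ESN, unrolling (1) gives

$$h_w=(1-\alpha)^{|w|}h_\emptyset+\alpha\sum_v(1-\alpha)^{|w|-|v|}\sigma(W\xi_v),$$

where $v$ runs over the nonempty prefixes of $w$ and $0^0=1$. So coordinate $i$ of $h_w=h_{w'}$ is an identity (3) with real coefficients. The term with feature $\xi_w$ has coefficient $\alpha\ne0$.

For the LSTM, fix a neuron $i$. If $c_{w,i}\neq0$, use its output row $\rho$ and the identity

$$\tanh(c_{w,i})\operatorname{sgm}(\rho\cdot\xi_w)-\tanh(c_{w',i})\operatorname{sgm}(\rho\cdot\xi_{w'})=0.$$

When $w'$ is empty, the second term is replaced by the constant $h_{\emptyset,i}$. If instead $c_{w,i}=0$, unroll this equation using (2). The result is an identity (3) for row $i$ of $W$. Its coefficients are polynomials in the forget and input gates of neuron $i$, and the term with feature $\xi_w$ has a positive coefficient.

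In both architectures every neuron is constrained, and Lemma 2 applies. ∎

**Proof of Lemma 4:** Let $Z$ lie in the stated set, and let $\mathcal T$ consist of the prefixes of $u$, indexed by their length $t$. Let $t_0$ be the first time with $v_{t_0}\neq0$.

Consider the $n$-dimensional subspace of weights in which the blocks of $W$ are $A=\operatorname{diag}(\tau)$ and $B=\tau v_{t_0}^\top$, with $\tau\in\mathbb R^n$, and all other weights vanish. Choosing a complement gives linear coordinates $\theta=(\tau,\theta')$ with $\theta'\in\mathbb R^{N-n}$.

A dot denotes the input derivative in direction $v$. For the ESN,

$$\dot h_t=(1-\alpha)\dot h_{t-1}+\alpha\,\sigma'(W\xi_t)\odot(A\dot h_{t-1}+Bv_t).$$

For the LSTM, write $f_t,j_t,o_t$ for the forget, input and output gates. Then

$$\dot c_t=\dot f_t\odot c_{t-1}+f_t\odot\dot c_{t-1}+\dot j_t\odot\tanh(W\xi_t)+j_t\odot\tanh'(W\xi_t)\odot(A\dot h_{t-1}+Bv_t),$$

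$$\dot h_t=\dot o_t\odot\tanh(c_t)+o_t\odot\tanh'(c_t)\odot\dot c_t.$$

All undotted factors other than the weights lie in $\mathbb K$. These recursions therefore express the dotted quantities as polynomials in $\tau$ over $\mathbb K(\theta')$. They vanish for $t<t_0$. The gate derivatives $\dot f_t,\dot j_t,\dot o_t$ are affine in $\dot h_{t-1}$ over $\mathbb K(\theta')$, so they do not raise the degree.

At time $t_0$, the term $Bv_{t_0}$ contributes $|v_{t_0}|^2\tau_i$ to coordinate $i$. At each later time, the leading term of coordinate $i$ is multiplied by $\tau_i$ and by a positive function in $\mathbb K$. With $e=T-t_0+1$, induction gives

$$0=\dot h_{T,i}=\gamma_i\tau_i^{\,e}+(\text{terms of total degree less than }e),\qquad\gamma_i\in\mathbb K\setminus\{0\}.$$

By induction on total degree, the ring $\mathbb K(\theta')[\tau]$ is spanned over $\mathbb K(\theta')$ by the finitely many monomials whose exponents are all below $e$. So each $\tau_i$ is algebraic over $\mathbb K(\theta')$, and $\operatorname{td}_{\mathbb K}\mathbb K(\theta)\le N-n$. Lemma 1 completes the proof. ∎

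**Proof of Lemma 5:** An analytic set is a countable union of connected analytic submanifolds (Bierstone & Milman, 1988). Apply this to $F^{-1}(0)$. On each piece, the projection $(y,\theta)\mapsto y$ has its maximal rank outside a proper analytic subset. By induction on dimension, we may assume that it has constant rank on each piece.

By the constant rank theorem, $F^{-1}(0)$ is then the union of the images of countably many Lipschitz maps

$$P\times(0,1)^j\ni(y,t)\longmapsto(y,\psi(y,t)).$$

Here $P$ is a submanifold of $\mathbb R^p$ and each $\psi(y,\cdot)$ is an analytic embedding. If $P$ meets $Y$, the hypothesis gives $j\le N-n$. So the exceptional weights lie in countably many Lipschitz images of subsets of $Y\times[0,1]^{N-n}$.

Given $\varepsilon>0$, cover $Y$ by balls with radii $r_i\in(0,1]$ such that $\sum_ir_i^n<\varepsilon$. The product of the $i$-th ball with the cube is covered by $O(r_i^{\,n-N})$ sets of diameter $O(r_i)$. Hence $Y\times[0,1]^{N-n}$ is $\mathcal H^N$-null, and so are its Lipschitz images. ∎

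**Proof of Theorem 1:** For (a), fix $T,T'$. Apply Lemma 5 to $F=h_\theta(u)-h_\theta(u')$, with $Y$ the set of pairs of distinct sequences in $X_T\times X_{T'}$. Lemma 3 supplies the hypothesis. Then take the union of the null sets over $T,T'$. For (b), do the same with $Y=\{u\}\times(X_T\setminus\{u\})$.

For (c), use $F=Dh_\theta(u)v$ and Lemma 4. In each chart of a countable atlas, take

$$Y=\{(\Phi(p),D\Phi(p)e):|e|=1\}.$$

This is a $C^1$ image of a $(2m-1)$-manifold, so $\mathcal H^n(Y)=0$. Its second component never vanishes, because $\Phi$ is an immersion. ∎

**Proof of Lemma 6:** Apply Gram–Schmidt to $q_1,\dots,q_r$. Whenever $q_j$ lies in the span already constructed, choose a new orthogonal unit vector by a fixed measurable rule. This gives orthonormal vectors $e_1,\dots,e_r$ whose span contains every $q_j$, and each $e_j$ is a function of $Ge_1,\dots,Ge_{j-1}$.

Conditionally on these products, $G$ is still standard Gaussian on the orthogonal complement of $e_1,\dots,e_{j-1}$. This follows by induction from rotation invariance. Hence $\Gamma=[Ge_1,\dots,Ge_r]$ is a standard Gaussian matrix.

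For a standard Gaussian $p\times r$ matrix with $p\ge r$, each of the bounds

$$s_{\min}\ge\sqrt p-\sqrt r-t,\qquad s_{\max}\le\sqrt p+\sqrt r+t\tag{7}$$

on its extreme singular values fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Thm II.13). Take $t=0.6\sqrt n$. For a fixed $S$, the rows of $\Gamma$ in $S$ then have $s_{\min}\ge\sqrt n/4$, except with probability $e^{-0.18n}$. There are at most $(100e)^{n/100}\le e^{0.06n}$ sets $S$, and a union bound completes the proof. ∎

**Proof of Theorem 3:** Below, $C$ denotes constants that do not depend on $n$, and $n$ is sufficiently large. By (7), the event

$$E_0=\{\|A\|\le a,\ \|B\|\le2s\sqrt n\}$$

has probability $1-e^{-\Omega(n)}$. On $E_0$ we have $\|R_kv\|_n\le2sa^k|v|$. With (4), this gives the upper bound and controls the terms with $k\ge K$. It remains to prove, for all pairs of histories, that

$$\Big\|\sum_{k<K}R_kv_k\Big\|_n\ge c_1\max_{k<K}\kappa^k|v_k|\qquad\text{for all }v_0,\dots,v_{K-1}\in\mathbb R^d.\tag{8}$$

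Put

$$\varrho=1+2s+\beta,\qquad\mu=\min_{|z|\le15\varrho}\sigma'(z)>0,\qquad\kappa=\frac{\mu g}{4},\qquad c_1=\frac{\mu s}{8}.$$

Write $Ax+Bv=G\,\iota(x,v)$, where $G$ is standard Gaussian and $\iota(x,v)=(gx/\sqrt n,\,sv)$.

*Step 1: a net.* Let $J=\lfloor c_2\sqrt n\rfloor$. Fix an $a^J$-net of the unit ball of $\mathbb R^d$ with at most $(3a^{-J})^d$ points. Let $\mathcal U$ be the set of sequences $(\bar u_0,\dots,\bar u_{J-1})$ with entries in this net. Choose $c_2>0$ so small that

$$|\mathcal U|^2\le e^{n/20}\qquad\text{and}\qquad(d+2)J^2\le n/100.$$

Then choose $c_0\in(0,c_2]$ so small that $(a\kappa)^{-K}\le a^{-J/2}$.

*Step 2: one pair in the net.* Fix $\bar u,\bar u'\in\mathcal U$ and run the network on both from $\bar x_J=\bar x'_J=0$. Define $\bar z_k,\bar z'_k,\bar D_k,\bar R_k$ as in Sec 4. These runs use $2J$ products with $G$.

Next multiply $G$ by $\iota(0,e_l)$, for the standard basis vectors $e_l$ of $\mathbb R^d$. Then multiply it by

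$$\iota(\bar D_jA\cdots A\bar D_kBe_l,\,0)\qquad(1\le j\le k<K,\ l\le d),$$

in decreasing order of $j$. Each vector is determined by the earlier products, and there are at most $2J+dK^2\le n/100$ vectors in all. Lemma 6 applies. By a union bound, its conclusion holds for every pair in $\mathcal U$, except with probability $e^{-n/20}$. Assume this and $E_0$ from now on.

We have $\|\bar z_j\|_n,\|\bar z'_j\|_n\le\varrho$. So at most $2n/225<n/100$ coordinates have $|\bar z_{j,i}|>15\varrho$ or $|\bar z'_{j,i}|>15\varrho$. On all other coordinates, the diagonal entry of $\bar D_j$ is at least $\mu$.

Given $v_0,\dots,v_{K-1}$, set $y_K=0$ and $y_j=\bar D_jG\,\iota(y_{j+1},v_j)$, so that $y_0=\sum_{k<K}\bar R_kv_k$. Each $\iota(y_{j+1},v_j)$ lies in the span of the vectors above. Therefore

$$\|y_j\|_n\ge\frac\mu4\,|\iota(y_{j+1},v_j)|\ge\max\big(\kappa\|y_{j+1}\|_n,\ 2c_1|v_j|\big).$$

Iterating gives

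$$\Big\|\sum_{k<K}\bar R_kv_k\Big\|_n\ge2c_1\max_{k<K}\kappa^k|v_k|.\tag{9}$$

*Step 3: all pairs.* Given histories $u,u'$, choose $\bar u,\bar u'\in\mathcal U$ within $a^J$ of them in each of the first $J$ entries. We have $\|x_J-\bar x_J\|_n\le1$, and for $k<J$,

$$\|x_k-\bar x_k\|_n\le\|z_k-\bar z_k\|_n\le a\|x_{k+1}-\bar x_{k+1}\|_n+2sa^J.$$

Hence $\|z_k-\bar z_k\|_n\le Ca^{J-K}$ for $k<K$, and the same holds for $u'$. Since $\sigma''$ is bounded, $\|D_k-\bar D_k\|\le C\sqrt n\,a^{J-K}$. Replacing the diagonal factors one at a time gives

$$\Big\|\sum_{k<K}(R_k-\bar R_k)v_k\Big\|_n\le C\sqrt n\,a^{J-K}\sum_{k<K}(k+1)a^k|v_k|\le C\sqrt n\,a^{J/2}\max_{k<K}\kappa^k|v_k|.$$

The last inequality uses $|v_k|\le\kappa^{-K}\max_j\kappa^j|v_j|$ and the choice of $c_0$. The factor $C\sqrt n\,a^{J/2}$ tends to zero, so it is eventually below $c_1$, and (9) implies (8). The total failure probability is $e^{-\Omega(n)}$. Decreasing $c_0$ if necessary completes the proof. ∎

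**Proof of Corollary 1:** If $h_\theta\circ\Phi_T$ is an injective immersion, then so is $\Phi_T$. Conversely, suppose that $\Phi_T$ is an embedding. Theorem 1(a) with $X=\Phi_T(M)$ and Theorem 1(c) show that $h_\theta\circ\Phi_T$ is an injective immersion for almost every $\theta$. Since $M$ is compact, it is an embedding. Take the union of the null sets over $T$. ∎

**Proof of Corollary 2:** The histories of $p$ and $q$ satisfy $|u_k-u'_k|\le\Lambda L^k\operatorname{dist}(p,q)$. Theorem 3 gives the stated upper bound. Together with (5), it also gives

$$\|f(p)-f(q)\|_n\ge\Big(c_1\kappa^T\gamma-\frac{2s\Lambda(aL)^K}{1-aL}\Big)\operatorname{dist}(p,q)\ge\tfrac12c_1\kappa^T\gamma\operatorname{dist}(p,q).$$

A $C^1$ map with this lower bound is an injective immersion, and hence an embedding.

For the converse, (4) gives

$$|f(p)-f(q)|\le C\max_{k<T}|u_k-u'_k|+C(\|A\|L)^T\operatorname{dist}(p,q),$$

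with $C$ independent of $T$. If $f$ is an embedding, the left side is at least a positive constant times $\operatorname{dist}(p,q)$. So (5) holds for large $T$. ∎

**Proof of Lemma 7:** Take $T$ with $dT>2m$, a point $u\in\mathbb R^{dT}$ and an $n$-dimensional subspace of $\mathbb R^{dT}$. The unit sphere of this subspace is $\mathcal H^n$-null. By Lemmas 4 and 5, there is $\theta_0$ for which $Dh_{\theta_0}(u)$ is injective on the subspace, and hence onto $\mathbb R^n$.

Since $dT>n$, the fibre of $h_{\theta_0}$ through $u$ contains a nearby point $u'\ne u$ at which the derivative is also onto. As $2m\ge n$, there are $m$-dimensional subspaces $E,E'$ with

$$Dh_{\theta_0}(u)E+Dh_{\theta_0}(u')E'=\mathbb R^n.$$

Let $X$ be the union of small disjoint discs in $u+E$ and $u'+E'$, centred at $u$ and $u'$. On their product, the map $(p,q)\mapsto h_{\theta_0}(p)-h_{\theta_0}(q)$ vanishes at $(u,u')$ and is a submersion there. By the implicit function theorem, it still has a zero for all weights near $\theta_0$. If $n\le m$, choose $E'$ with $Dh_{\theta_0}(u')E'=\mathbb R^n$ and keep $p=u$ fixed. ∎

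**Proof of Lemma 8:** The features $\zeta_w$ are vectors over $\mathbb K$, so Lemmas 1 and 2 hold with the same proofs. Take $Z$ and $\mathcal T$ as in the proof of Lemma 3. Choose distinct $w,w'\in\mathcal T$ with $|w|\ge|w'|$ such that $h_w=h_{w'}$ or $\zeta_w=\zeta_{w'}$. Make $|w|$ as small as possible, and prefer a collision of $\zeta$ in case of a tie. As before, the features $\xi_v$ with $1\le|v|\le|w|$ are distinct.

Suppose that the chosen collision is $h_w=h_{w'}$. Then the $\zeta_v$ with $1\le|v|\le|w|$ are also distinct. Unrolling coordinate $i$ gives an identity (3) for row $i$ of $W$, whose coefficients are polynomials in the gates $g_{v,i}$. The term with feature $\zeta_w$ has coefficient $g_{w,i}>0$.

Suppose instead that it is $\zeta_w=\zeta_{w'}$. The last entries of $w$ and $w'$ agree, so $w^-\neq w'^-$, and $w^-$ is nonempty. Row $i$ of $W^r$, denoted $\rho$, satisfies

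$$h_{w^-,i}\operatorname{sgm}(\rho\cdot\xi_w)-h_{w'^-,i}\operatorname{sgm}(\rho\cdot\xi_{w'})=0.$$

The coefficients are rational in the exponentials of preactivations of the other two rows of neuron $i$. So this is an identity (3) unless $h_{w^-,i}=0$. In that case, unrolling $h_{w^-,i}=0$ gives an identity (3) for row $i$ of $W$, since the $\zeta_v$ with $1\le|v|<|w|$ are distinct.

In every case all neurons are constrained, and Lemma 2 applies. Theorem 1(a,b) follows from Lemma 5 as before. ∎
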